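# THE LIFESPAN OF GHOST MODES: A SQUARE ROOT LAW AND TWO WAYS TO BREAK IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of $N$ isotropic Gaussian kernels of common width can have more than $N$ modes. Call it $R$-resilient if more than $N$ non-degenerate modes can be followed continuously while the width grows by a factor $R$. For the regular simplex, the analysis of Edelsbrunner, Fasy and Rote gives $R$ of order $\sqrt{N/\ln N}$. We ask whether any configuration does much better. For equal weights, and modes whose curvature is at least a fixed fraction of that of a single kernel, the answer is no. We prove $R\le\sqrt d\cdot N^{o(1)}$ in $\mathbb R^d$, so the optimum is $N^{1/2+o(1)}$, and we show that $R$ is bounded in each fixed dimension. Both assumptions are needed. Without the one on curvature, equal weights still force $R\le 64N^7$, but $R$ can be of order $N^{1/4}$ in the plane. A periodic planar configuration with five kernels per cell even keeps six modes per cell for all large widths. With the assumption on curvature, but with weights and dimension free, the optimum is $\exp(N^{1+o(1)})$.

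**Keywords:** Gaussian kernels, scale space, ghost modes, resilience, entropy, regular simplex, honeycomb.

## 1. INTRODUCTION

A common way to judge a peak in a data set is to blur the data more and more and to see how long the peak lasts. On the line, Gaussian blurring never increases the number of modes [12], so $N$ points give at most $N$ of them. In the plane, Duistermaat noticed that three points can give four, and Carreira-Perpiñán and Williams extended his example to regular simplices [3]. Such *ghost modes* would matter little if they always vanished quickly. Edelsbrunner, Fasy and Rote [5] proved that they do not. For unit kernels at the vertices of the standard $n$-simplex scaled by $s$, they found $n+2$ modes from about $s=\sqrt{(\ln n)/\pi}$ up to $s=\sqrt{(n+1)/2\pi}$. They called the length of this interval the *resilience* of the ghost.

Later work has concentrated on the number of modes at a single width. See [1, 7] for general bounds, [2] for finiteness, and [8] for the case of three kernels. We know of no upper bound on resilience, and of no finite configuration shown to outlast the simplex. This leaves two questions. Is the square root a feature of the simplex or a general law? And does a long life require a high dimension?

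To compare different configurations, we measure an interval of widths by the ratio $R$ of its endpoints, and we require more than $N$ non-degenerate modes to persist through all of it. For fixed $0<\delta<1$, we call a mode *curved* if its curvature is at least $\delta$ times that of a lone kernel. We prove three results.

- *Equal weights, curved modes.* In $\mathbb R^d$, we have $R\le\sqrt d\cdot\exp(O((\ln N)^{2/3}))$. Since we may assume $d<N$, the simplex is optimal up to a factor $N^{o(1)}$. In addition, $R$ is bounded in terms of $d$ and $\delta$ alone.
- *Equal weights, no assumption on curvature.* We have $R\le64N^7$, and the dimension no longer limits $R$. A triangle placed in each cell of a honeycomb has a ghost that never dies, and finite pieces of this planar pattern reach $R\ge cN^{1/4}$.
- *Free weights, curved modes.* The supremum of $\ln R$ over all dimensions is $N^{1+o(1)}$.

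The first result rests on a trade between motion and entropy. Two curved modes that start near the same kernel must move apart as the width grows. Motion raises the entropy of a mode, and a mode of high entropy is surrounded by many kernels. Few modes can persist near these kernels, which leaves enough kernels to give every mode its own.

**Outline.** Section 2 defines curvature and resilience and studies modes at a fixed width. Section 3 proves the square root law and then removes each of its assumptions in turn. Section 4 lists what remains open.

## 2. BACKGROUND

We first keep the width fixed, and then let it vary.

### 2.1. Modes at a Fixed Width

In this subsection, we express modes in probabilistic terms and limit how densely they can be packed.

*Posterior and curvature.* A *configuration* consists of $N\ge2$ centers $z_i\in\mathbb R^d$, counted with multiplicity, and weights $w_i>0$. Its kernels are *identical* if all $w_i=1$. At width $\sigma$, it defines

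$$G_\sigma(x)=\sum_{i=1}^N w_i\,e^{-\|x-z_i\|^2/2\sigma^2}.$$

The *posterior* at $x$ is the probability vector $p$ proportional to the $N$ terms of this sum. Let $Z$ be a center drawn from $p$, and write $\mu(x)=\mathbb EZ$. Differentiation gives

$$\sigma^2\nabla\ln G_\sigma(x)=\mu(x)-x,\qquad D\mu(x)=\operatorname{Cov}(Z)/\sigma^2. \tag{1}$$

The *curvature* of a mode is the smallest eigenvalue of $-\sigma^2\nabla^2\ln G_\sigma$ there. It equals $1$ for a lone kernel. By (1), a point $x$ is a mode of curvature at least $\delta>0$ iff

$$\mathbb EZ=x\quad\text{and}\quad \operatorname{Cov}(Z)\preceq(1-\delta)\sigma^2I. \tag{2}$$

The *spread* of a mode is $v=\mathbb E\|Z-x\|^2/\sigma^2$. Taking the trace of the covariance gives $v\le\min\{d,N-1\}$.

*Separation and packing.* The next two lemmas hold for arbitrary weights.

**Lemma (Separation Lemma).** *Two distinct modes of $G_\sigma$ with curvature at least $\delta$ are at distance at least $\sqrt{2\delta}\,\sigma$.*

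*Proof.* Assume $\sigma=1$, and let the modes be $x$ and $x+De$, with $\|e\|=1$ and $D>0$. Using the posterior at $x$, set $Y=\langle Z-x,e\rangle$ and $F(t)=\mathbb Ee^{tY}$. The posterior at $x+De$ is obtained by reweighting with $e^{DY}/F(D)$. Hence (2) gives

$$F'(0)=0,\quad F'(D)=DF(D),\quad F''(0)\le1-\delta,\quad F''(D)\le(1-\delta+D^2)F(D).$$

Jensen's inequality gives $F(D)\ge1$. Since $F''$ is convex,

$$DF(D)=\int_0^DF''\le\frac D2\big(F''(0)+F''(D)\big)\le DF(D)\Big(1-\delta+\frac{D^2}2\Big).$$

Thus $D^2\ge2\delta$. □

For a packing bound that does not involve the dimension, we combine Maurey's sampling argument [9] with the usual proof of Fano's inequality.

**Lemma (Packing Lemma).** *Let $W\ge1$. A set of modes of $G_\sigma$ with curvature at least $\delta$, spread at most $W$, and pairwise distances at most $4\sqrt W\sigma$ has size at most*

$$P(W)=\min\big\{4e^{288W^2/\delta},\ (81W/\delta)^{d/2}\big\}.$$

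*Proof.* Assume $\sigma=1$, and write $x_j$ for the modes and $p_j$ for their posteriors. The open balls of radius $\sqrt\delta/2$ around the $x_j$ are disjoint. Comparing volumes bounds their number by $(1+8\sqrt{W/\delta})^d$, which gives the second bound.

At a center $z$, the value of $\ln(p_j/p_1)$ is $\langle z,x_j-x_1\rangle$ plus a constant. By (2), the relative entropies therefore satisfy

$$\mathrm{KL}(p_j\|p_1)+\mathrm{KL}(p_1\|p_j)=\|x_j-x_1\|^2\le16W.$$

Draw $n=\lceil8W/\delta\rceil\le9W/\delta$ independent centers, and let $E_j$ be the event that their average lies in the $j$-th ball. Under $p_j$, the average has mean squared distance at most $W/n$ from $x_j$, so $E_j$ has probability at least $\frac12$. Let $\pi_j$ be its probability under $p_1$. The data processing inequality gives

$$\tfrac12\ln(1/\pi_j)-\ln2\ \le\ n\,\mathrm{KL}(p_j\|p_1)\ \le\ 144W^2/\delta .$$

The events are disjoint, so $\sum\pi_j\le1$, and the first bound follows. □

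### 2.2. Tracks

In this subsection, we define resilience and recall the benchmark set by the simplex.

*Resilience.* A *track* over an interval of widths is a continuous curve whose point $x(\sigma)$ is a mode of $G_\sigma$ with positive curvature. It is a *$\delta$-track* if the curvature is at least $\delta$ throughout. By the implicit function theorem, tracks are smooth, and distinct tracks over the same interval differ at every width.

A configuration is *$R$-resilient* if it has more than $N$ tracks over some interval $[\sigma_0,R\sigma_0]$. It is *$R$-resilient with curvature $\delta$* if these can be chosen to be $\delta$-tracks. We count tracks together because the lifetime of a single one says nothing about a surplus. The barycenter of the simplex, for example, remains a mode for all large widths.

To construct tracks, suppose that $Q$ is compact and convex, and that for all $\sigma$ in an interval, $\mu$ maps $Q$ into itself with $\|D\mu\|\le1-\delta$ on $Q$. Then $\mu$ has a unique fixed point in $Q$, which depends continuously on $\sigma$ and traces a $\delta$-track. The same holds with $\sigma Q$ in place of $Q$.

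*Regular simplex.* We check that the modes studied in [5] are curved over a long interval. Place identical kernels at $e_1,\dots,e_N\in\mathbb R^N$ and set $\beta=1/\sigma^2$, so that $p_i$ is proportional to $e^{\beta x_i}$. At the barycenter, $\operatorname{Cov}(Z)\preceq I/N$, which gives a $\delta$-track for $\beta\le(1-\delta)N$.

Now let $\beta\ge4\ln N$. On the part of the simplex where $x_i\ge\frac34$, we have $1-p_i\le Ne^{-\beta/2}\le1/N$ and $\|D\mu\|\le2\beta(1-p_i)\le8(\ln N)/N$. For fixed $\delta<1$ and large $N$, each of these $N$ disjoint parts thus contains a $\delta$-track. The simplex is therefore $R$-resilient with curvature $\delta$ for

$$R=\sqrt{\frac{(1-\delta)N}{4\ln N}}. \tag{3}$$

## 3. ANALYSIS

We start by following the entropy of the posterior along a track, which already yields a polynomial bound. We then sharpen it to the square root law for curved modes. The last two subsections give the constructions with flat modes and with unequal weights. Kernels are identical until Section 3.4.

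### 3.1. Entropy Along a Track

In this subsection, we relate the height, the spread, and the speed of a mode.

*Evolution.* We parametrize tracks by the *time* $\tau=\ln\sigma$, and primes denote derivatives with respect to $\tau$. Write $g=\ln G_\sigma(x)$ for the logarithmic height and $u=x'/\sigma$ for the relative velocity. With $y_i=(z_i-x)/\sigma$, we have $\ln p_i=-\|y_i\|^2/2-g$. The entropy of the posterior is therefore

$$H=g+v/2,\qquad 0\le H\le\ln N. \tag{4}$$

If $\sigma^2$ is read as a temperature, as in [10], the monotonicity of $H$ is the familiar positivity of heat capacity. We need a version that also controls the speed.

**Lemma (Track Lemma).** *Along every track, $g'=v$ and $H'\ge0$, and for $t\ge0$,*

$$g(\tau+t)\ \ge\ H(\tau)-\tfrac12v(\tau)e^{-2t}. \tag{5}$$

*Along a $\delta$-track, $H'\ge\frac\delta2\|u\|^2$.*

*Proof.* The gradient vanishes on the track, so $g'=\partial_\tau\ln G_\sigma=\mathbb E\|y\|^2=v$.

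The derivative of $-\|y_i\|^2/2$ is $s_i=\|y_i\|^2+\langle y_i,u\rangle$, so $p_i'=p_i(s_i-\mathbb Es)$. Differentiating $x=\sum p_iz_i$ gives $u=\operatorname{Cov}(y,s)$, and hence $\|u\|^2=\operatorname{Cov}(\langle y,u\rangle,s)$. If the curvature is at least $\delta\ge0$, then Cauchy–Schwarz and (2) imply $\|u\|^2\le(1-\delta)\operatorname{Var}s$. It follows that

$$2H'=\operatorname{Cov}(s,\|y\|^2)=\operatorname{Var}s-\|u\|^2\ \ge\ \delta\operatorname{Var}s\ \ge\ \delta\|u\|^2.$$

Finally, $g'=2(H-g)$ and $H$ is non-decreasing. Thus $e^{2t}\big(g(\tau+t)-H(\tau)\big)$ is non-decreasing for $t\ge0$. Its initial value is $-v(\tau)/2$, which gives (5). □

*A first bound.* A surplus of modes forces their total height to grow, but no height can exceed $N$.

**Theorem (Polynomial Theorem).** *If $N$ identical kernels are $R$-resilient, then $R\le64N^7$.*

*Proof.* Take $N+1$ tracks over $[\sigma_0,R\sigma_0]$, with heights $h_j=e^{g_j}$ and spreads $v_j$, and assume $R\ge N$. For each track,

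$$h_j(1-3v_j)=\sum_ie^{-\|y_i\|^2/2}\big(1-3\|y_i\|^2\big)$$

is at most the number of centers in the open ball of radius $\sigma/\sqrt3$ around its mode. The left side is positive only if $v_j<\frac13$, in which case the curvature exceeds $\frac23$. By the Separation Lemma, the balls around such modes are disjoint. Hence $\sum h_j(1-3v_j)\le N$, and $\Psi=\sum h_j-N$ satisfies

$$\Psi'=\sum h_jv_j\ge\Psi/3 .$$

At width $N\sigma_0$, (5) gives $g_j\ge-1/(2N)$, so $\Psi\ge1-\frac{N+1}{2N}\ge\frac14$. Since $\Psi\le N^2$ at all times, we get $(R/N)^{1/3}\le4N^2$. □

### 3.2. The Square Root Law

In this subsection, we show that sufficiently long-lived $\delta$-tracks cannot outnumber the centers.

*Budgets.* Let $\bar d=\min\{d,N-1\}$, and let $T\ge1$ be a number to be chosen later. Consider a finite family of $\delta$-tracks over an interval of ratio $\sqrt{\bar d}\,e^{4T}$. After rescaling, this is the time interval $[-\ln\sqrt{\bar d},\,4T]$. We use its negative part only once: (5) and $v\le\bar d$ imply $g\ge-\frac12$ for $\tau\ge0$. This is the source of the square root.

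Call $B\ge1$ a *budget* if every track of the family satisfies

$$v\le2B\ \text{ on }[0,4T],\qquad\int_0^{4T}v\le B,\qquad H(4T)-H(0)\le B.$$

By (4) and $-\frac12\le g\le\ln N$, the number $1+\ln N$ is a budget. By (4) and $g'=v\le d$, so is $5dT$. Fix a budget, set

$$W=1+\frac{6B}{\delta T},\qquad K=2P(W),\qquad\rho=2\sqrt{B/\delta}\;e^{2T},$$

and assume for now that

$$e^T\ge8B/\delta\qquad\text{and}\qquad\delta^2T/32\ge\ln K+3. \tag{6}$$

*Travel.* The length of a track between times $0$ and $\tau$, divided by the current width, is $m(\tau)=\int_0^\tau e^{t-\tau}\|u(t)\|\,dt$. The Track Lemma gives $\int_0^{4T}\|u\|^2\le2B/\delta$. By Cauchy–Schwarz and by Young's convolution inequality, respectively,

$$m(\tau)\le\sqrt{B/\delta}\qquad\text{and}\qquad\int_0^{4T}m^2\le2B/\delta. \tag{7}$$

**Lemma (Crowding Lemma).** *Assuming (6), at most $K$ tracks of the family lie in any ball of radius $2\rho$ at time $2T$.*

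*Proof.* By (7), the average of $v+m^2$ over $[3T,4T]$ is at most $3B/(\delta T)\le W/2$ for every track. Hence there is a time $\tau\in[3T,4T]$ at which at least half of the tracks in question have $v+m^2\le W$. By (6), we have $2\rho\le e^{3T}\le e^\tau$. At time $\tau$, these tracks are therefore within $(1+\sqrt W)e^\tau\le2\sqrt We^\tau$ of the center of the ball. The Packing Lemma bounds their number by $P(W)$. □

*Anchors and neighbors.* Since $v(0)\le2B$, every track has a center within distance $\sqrt{2B}$ of $x(0)$. We choose one and call it the *anchor* of the track. The *neighbors* of the track are the centers within distance $\rho$ of $x(2T)$. By (7), the anchor is a neighbor. A track is *rich* if it has at least $2K$ neighbors, and *poor* otherwise.

**Lemma (Anchor Lemma).** *Assuming (6), if two tracks have the same anchor, then at least one of them is rich.*

*Proof.* Let $D(\tau)$ be the distance between the two tracks. We have $D(0)\le\sqrt{8B}$, and $D(\tau)\ge\sqrt\delta\,e^\tau$ by the Separation Lemma. The latter implies $(\ln D)'\le(\|u_1\|+\|u_2\|)/\sqrt\delta$. Integrating and using (6),

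$$\int_0^T\big(\|u_1\|+\|u_2\|\big)\ \ge\ \sqrt\delta\Big(T-\tfrac12\ln\frac{8B}\delta\Big)\ \ge\ \frac{\sqrt\delta\,T}2 .$$

One of the two tracks thus has $\int_0^T\|u\|\ge\sqrt\delta\,T/4$, and so $\int_0^T\|u\|^2\ge\delta T/16$. For this track, the Track Lemma gives $H(T)\ge\delta^2T/32$. By (5) and (6),

$$g(2T)\ \ge\ \delta^2T/32-Be^{-2T}\ \ge\ \ln K+2.$$

At time $2T$, Markov's inequality shows that the centers within $2\sqrt B\,e^{2T}\le\rho$ of the mode carry at least half of its posterior. Each carries at most $e^{-g(2T)}$, so there are at least $e^2K/2\ge2K$ of them. □

*Counting.* By the Anchor Lemma, the poor tracks have distinct anchors. Call the remaining centers *free*. If the anchor of a poor track is a neighbor of a rich track, then the two tracks are within $2\rho$ of each other at time $2T$. By the Crowding Lemma, a rich track therefore has at most $K$ neighbors that are not free, and hence at least $K$ that are. By the same lemma, each center is a neighbor of at most $K$ tracks. So there are no more rich tracks than free centers, and the family has at most $N$ tracks.

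*Choice of parameters.* It remains to satisfy (6). Let $C_0$ be a large absolute constant.

- For $B=1+\ln N$, take $T=C_0\delta^{-3}B^{2/3}$. Then $W\le2B^{1/3}$ and $\ln K\le\ln8+1152B^{2/3}/\delta$.
- For $B=5dT$, take $T=C_0\delta^{-3}d\ln2d$. Then $W\le31d/\delta$ and $\ln K\le\ln2+\frac d2\ln(2511d/\delta^2)=O(\delta^{-1}d\ln2d)$.

In both cases, these estimates give the second inequality of (6), and the first follows from $e^T\ge T^2/2$. Together with (3), this proves our main result.

**Main Theorem.** *There is an absolute constant $C$ such that the following holds for $0<\delta<1$. If $N$ identical kernels in $\mathbb R^d$ are $R$-resilient with curvature $\delta$, then*

$$R\ \le\ \sqrt{\min\{d,N-1\}}\cdot\exp\Big(C\delta^{-3}\min\big\{(\ln N)^{2/3},\ d\ln2d\big\}\Big).$$

*For fixed $\delta$, the supremum of such $R$ over all dimensions is $N^{1/2+o(1)}$, and the regular simplex attains this exponent.*

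### 3.3. Flat Modes in the Plane

In this subsection, we show that a ghost can live forever in two dimensions if its curvature is allowed to decay. Modes away from the centers are known for high-dimensional lattices [4, Section 7]. We use a planar pattern whose lowest Fourier coefficients vanish, a property called stealthiness in [13].

*Honeycomb design.* We work in the plane $x_1+x_2+x_3=0$ of $\mathbb R^3$. Let $\Lambda$ be its intersection with $(2\pi\mathbb Z)^3$, and let $|\Lambda|$ be the area of a cell. The *honeycomb design* $\Pi$ consists of the $\Lambda$-translates of the five points

$$\pm\tfrac{2\pi}3(1,1,-2),\qquad\tfrac\pi2(0,1,-1),\quad\tfrac\pi2(-1,0,1),\quad\tfrac\pi2(1,-1,0).$$

The first two generate the vertices of a honeycomb. The other three put an equilateral triangle into each hexagon, with its vertices halfway between the center and the midpoints of alternate edges.

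**Theorem (Honeycomb Theorem).** *There are constants $\sigma_0,c>0$ such that the sum of identical kernels centered at $\Pi$ has at least six tracks per cell over $[\sigma_0,\infty)$. For all large $N$, the $N$ points of $\Pi$ nearest to the origin form a $cN^{1/4}$-resilient configuration of identical kernels.*

*Proof.* Poisson summation gives

$$G_\sigma(x)=\frac{2\pi\sigma^2}{|\Lambda|}\sum_\kappa c_\kappa\,e^{-\sigma^2\|\kappa\|^2/2}\,e^{i\langle\kappa,x\rangle}.$$

Here $\kappa$ runs over the orthogonal projection of $\mathbb Z^3$ to the plane, and $c_\kappa$ is the sum of $e^{-i\langle\kappa,z\rangle}$ over the five points. The shortest non-zero frequencies are the projections of the $\pm e_j$, of squared length $\frac23$. For each of them,

$$c_\kappa=2\cos\tfrac{2\pi}3+(1+i-i)=0.$$

Next come the $\pm(e_j-e_{j+1})$, with indices modulo $3$, of squared length $2$. For $\kappa=e_j-e_{j+1}$,

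$$c_\kappa=2+(i+i-1)=1+2i=\sqrt5\,e^{i\alpha},\qquad\alpha=\arctan2\in(\tfrac\pi3,\tfrac\pi2).$$

All further frequencies have squared length at least $\frac83$. Uniformly in $x$, and together with two derivatives, we thus have

$$\frac{e^{\sigma^2}}{2\sqrt5}\Big(\frac{|\Lambda|}{2\pi\sigma^2}G_\sigma(x)-5\Big)=\varphi(x)+O(e^{-\sigma^2/3}),\qquad\varphi(x)=\sum_{j=1}^3\cos(x_j-x_{j+1}+\alpha). \tag{8}$$

Suppose that the three arguments of the cosine agree modulo $2\pi$, with common value $\theta$. Then $\nabla\varphi=0$, because the $e_j-e_{j+1}$ sum to zero, and the Hessian is $-3\cos\theta\cdot I$. We get $\theta=\alpha$ at the origin and at $\pm\frac{2\pi}3(1,1,-2)$. We get $\theta=\alpha-\frac{2\pi}3$ at $\frac{2\pi}3(0,1,-1)$ and at its two cyclic shifts. Both values have positive cosine, so $\varphi$ has six non-degenerate maxima that are distinct modulo $\Lambda$.

Surround these maxima and their translates by small disjoint disks of equal radius. A function that is sufficiently $C^2$-close to $\varphi$ on such a disk has exactly one critical point there, and it is a non-degenerate maximum. By (8), each disk contains a track over $[\sigma_0,\infty)$ for some constant $\sigma_0\ge1$.

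We now truncate the sum, as Kashyap and Krishnapur [6] do for the integer lattice. Keep the $N$ points nearest to the origin, and let $L$ be the largest of their norms, so that $N=(5+o(1))\pi L^2/|\Lambda|$. If $\|x\|\le\frac{19}{20}L$, then every omitted center is at distance at least $L/20$ from $x$. The omitted kernels and their first two derivatives therefore add up to $O(\sigma^4e^{-L^2/1600\sigma^2})$.

For $\sigma_0^2\le\sigma^2\le L/80$, this changes the left side of (8) by $O(Le^{L/80-L/20})=o(1)$. Hence each disk within radius $\frac{19}{20}L$ still contains a track over $[\sigma_0,\sqrt{L/80}]$. Since $6\cdot(\frac{19}{20})^2>5$, there are more than $N$ such disks for large $N$. Finally, $\sqrt L$ has order $N^{1/4}$. □

By symmetry, the track near the origin stays at the barycenter of the triangle, like Duistermaat's ghost. An isolated triangle loses its three outer modes soon after this ghost appears. In the honeycomb, three outer modes surround the ghost at all large widths.

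### 3.4. Unequal Weights

In this subsection, we keep the modes curved and free the weights.

**Theorem (Weight Theorem).** *Let $0<\delta<1$. If $N$ kernels with arbitrary positive weights are $R$-resilient with curvature $\delta$, then $\ln R\le(N-1)\ln(64N^2/\delta)$. For every $\varepsilon>0$ and all $N\ge N_0(\delta,\varepsilon)$, there is such a configuration, in a dimension depending on $N$ and $\varepsilon$, with $\ln R\ge N^{1-\varepsilon}$.*

The proof takes up the rest of the subsection.

*Upper bound.* Take a minimum spanning tree of the centers. Discard each width $\sigma$ for which some edge has length strictly between $\sqrt\delta\sigma/(4N)$ and $16N\sigma/\sqrt\delta$. Each edge discards a time interval of length at most $\ln(64N^2/\delta)$. It thus suffices to show that at every remaining width, at most $N$ modes have curvature at least $\delta$.

The distance between two centers is at most the length of the tree path that joins them, and at least its longest edge. At a remaining width, it is therefore at most $\sqrt\delta\sigma/4$ or at least $16N\sigma/\sqrt\delta$. Given a mode $x$, choose a center $z$ within $\sqrt v\,\sigma$ of it. Then $\mathbb E\|Z-z\|^2\le2N\sigma^2$, and so

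$$\|x-z\|\le\mathbb E\|Z-z\|\le\frac{\sqrt\delta\,\sigma}4+\frac{2N\sigma^2}{16N\sigma/\sqrt\delta}=\frac38\sqrt\delta\,\sigma .$$

By the Separation Lemma, distinct modes of curvature at least $\delta$ choose distinct centers.

*Curves and surfaces.* For the lower bound, we stack scaled copies of a point set that has far more modes than points. The weights make the copies at radius proportional to $\sigma$ dominate, so that each copy hands its modes to the next. The point set comes from restricting polynomials to lines, as in low-degree testing [11].

Fix an integer $k$ and let $q$ be a large prime. Implied constants may depend on $k$. A *curve* is a set $\gamma=\{(t,at+a',f(t)):t\in\mathbb F_q\}$ with $a,a'\in\mathbb F_q$ and $\deg f\le k$. A *surface* $S\subset\mathbb F_q^3$ is the graph of a bivariate polynomial of total degree at most $k$. There are $q^{k+3}$ curves and $q^\ell$ surfaces, where $\ell=\binom{k+2}2$.

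In $\mathbb R^{q^3}$, define the unit vectors $b_\gamma=q^{-1/2}\mathbf 1_\gamma$ and the vectors $b_S=q^{-3/2}\mathbf 1_S$. A surface contains $q^2$ curves, $q$ through each of its points, so $b_S$ is the barycenter of their vectors. Every other curve meets $S$ in at most $k$ points. Hence

$$\|b_S\|^2=\frac1q,\qquad\langle b_\gamma,b_S\rangle=\frac1q\ \text{ if }\gamma\subset S,\qquad0\le\langle b_\gamma,b_S\rangle\le\frac k{q^2}\ \text{ otherwise}. \tag{9}$$

Two distinct curves in $S$ are disjoint if they have the same slope $a$, and they meet once otherwise. The Gram matrix of the $b_\gamma-b_S$, for $\gamma\subset S$, is thus block diagonal, and each block is the projection $I-\frac1q\mathbf 1\mathbf 1^{\mathsf T}$. For every unit vector $e$, this gives

$$\sum_{\gamma\subset S}\langle b_\gamma-b_S,e\rangle^2\le1. \tag{10}$$

*Layered design.* Set $A=q^{3/4}$ and $\lambda=1+1/A$, and let $J\ge2$ be an integer with $Jq^{k+3}<q^\ell$. For each curve $\gamma$ and each $0\le j<J$, place a kernel of weight $\lambda^{A^2j}$ at $\lambda^jb_\gamma$.

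**Lemma (Layer Lemma).** *If $q$ is sufficiently large in terms of $k$ and $\delta$, then the layered design has at least $q^\ell$ $\delta$-tracks over $[1/A,\ \lambda^{J-1}/A]$.*

*Proof.* Fix $\sigma$ in this interval and divide all lengths by $\sigma$. The centers become $rb_\gamma$ with $r=\lambda^j/\sigma$, and some layer has $A\le r\le A+1$. The posterior at $x$ is proportional to

$$\exp\big(\psi(r)+r\langle b_\gamma,x\rangle\big),\qquad\psi(r)=A^2\ln r-r^2/2 .$$

We have $\psi'(A)=0$ and $\psi''\le-1$, with $\psi''\ge-2$ for $r\ge A$. For each surface $S$, consider the compact convex set

$$Q_S=\{tb_S+\zeta\ :\ |t-A|\le q^{1/8},\ \|\zeta\|\le1/A\}.$$

For $x=tb_S+\zeta$ in this set, (9) gives $|\langle b_\gamma,x\rangle|\le1$ and

$$A\langle b_\gamma,x\rangle=\begin{cases}At/q+O(1)&\text{if }\gamma\subset S,\\ O(1)&\text{otherwise,}\end{cases}\qquad\text{where }At/q=(1+o(1))\sqrt q. \tag{11}$$

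Of two distinct surfaces, each contains a curve that the other does not. So (11) shows that the sets $Q_S$ are disjoint.

Call a kernel *principal* if $\gamma\subset S$ and $|r-A|\le q^{1/8}$. A principal kernel with $A\le r\le A+1$ has exponent at least $\psi(A)+At/q-O(1)$. Every kernel has exponent at most

$$\psi(A)-\tfrac12(r-A)^2+|r-A|+A\langle b_\gamma,x\rangle\ \le\ \psi(A)-\tfrac14(r-A)^2+1+A\langle b_\gamma,x\rangle .$$

By (11), each non-principal kernel thus has posterior $O\big(e^{-(r-A)^2/8-q^{1/4}/8}\big)$. There are fewer than $q^\ell$ kernels, so

$$\mathbb E\big[(1+r^2)\,\mathbf 1_{\text{non-principal}}\big]=O(q^{-10}). \tag{12}$$

For principal kernels, $|r\langle b_\gamma,\zeta\rangle|\le2$. Conditioned on being principal, each curve in $S$ therefore has probability $O(q^{-2})$. Write $Z-Ab_S=r(b_\gamma-b_S)+(r-A)b_S$. For every unit vector $e$, (9), (10) and (12) give

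$$\mathbb E\langle Z-Ab_S,e\rangle^2=O\big(A^2q^{-2}+q^{1/4}q^{-1}+A^2q^{-10}\big)=O(q^{-1/2}).$$

By (1), we get $\|D\mu\|\le\min\{\frac12,1-\delta\}$ on $Q_S$ for large $q$.

It remains to show that $\mu$ maps $Q_S$ into itself. At $x=tb_S$, and conditioned on being principal, the curve is uniform in $S$ and independent of $r$. The conditional mean is thus $\tilde tb_S$ with $|\tilde t-A|\le q^{1/8}$. By (12), $\mu(tb_S)$ is within $1/(2A)$ of this point. Adding $\zeta$ to $x$ changes $\mu$ by at most $1/(2A)$, so $\mu(tb_S+\zeta)\in Q_S$.

All estimates are uniform in $\sigma$. By Section 2.2, each surface gives a $\delta$-track with $x(\sigma)\in\sigma Q_S$. □

*Counting kernels.* Choose $k$ with $(k+4)/\ell<\min\{\varepsilon,1\}$. Given a large $N$, take a prime $q$ with $N^{1/\ell}<q\le2N^{1/\ell}$, and let $J=\lfloor N/q^{k+3}\rfloor$. The layered design has at most $N$ kernels, and splitting one of them into coincident copies makes the number exactly $N$. By the Layer Lemma, it has more than $N$ $\delta$-tracks over an interval of ratio $R$, where

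$$\ln R=(J-1)\ln\lambda\ \ge\ \frac{J-1}{2A}\ \ge\ \frac N{q^{k+4}}\ \ge\ N^{1-\varepsilon}.$$

This completes the proof of the Weight Theorem. □

## 4. DISCUSSION

The square root found in [5] is the correct exponent for identical kernels and curved modes, and in that setting a long-lived surplus does require a high dimension. Outside that setting, a surplus can last much longer than the square root of the dimension, through flat modes in the plane or through weights of very different magnitudes.

Several questions remain open. For identical kernels without an assumption on curvature, we have only located the optimal exponent of $N$ between $\frac12$ and $7$. Is it $\frac12$ there as well, and is $\frac14$ optimal in the plane? For curved modes, the part of the Main Theorem that is independent of $N$ is exponential in $d\ln d$. Can it be replaced by $d^{1/2+o(1)}$? Finally, we do not know whether fewer than five kernels per cell can keep a planar ghost alive forever.

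## REFERENCES

[1] C. Améndola, A. Engström and C. Haase. Maximum number of modes of Gaussian mixtures. *Inf. Inference* **9** (2020), 587–600.

[2] C. Améndola and J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

[3] M. Carreira-Perpiñán and C. Williams. An isotropic Gaussian mixture can have more modes than components. Report EDI-INF-RR-0185, Univ. Edinburgh, 2003.

[4] D. Dadush, O. Regev and N. Stephens-Davidowitz. On the closest vector problem with a distance guarantee. arXiv:1409.8063, 2014.

[5] H. Edelsbrunner, B. T. Fasy and G. Rote. Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete Comput. Geom.* **49** (2013), 797–822.

[6] N. Kashyap and M. Krishnapur. How many modes can a mixture of Gaussians with uniformly bounded means have? arXiv:2005.01580, 2020.

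[7] H. D. Nguyen. Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531, 2026.

[8] R. Okahara and K. Kobayashi. Three homoscedastic Gaussian components have at most four modes. arXiv:2610.15369, 2026.

[9] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle* 1980–1981, École Polytechnique, Exp. 5.

[10] K. Rose, E. Gurewitz and G. C. Fox. Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.* **65** (1990), 945–948.

[11] R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.* **25** (1996), 252–271.

[12] B. W. Silverman. Using kernel density estimates to investigate multimodality. *J. Royal Stat. Soc. B* **43** (1981), 97–99.

[13] S. Torquato, G. Zhang and F. H. Stillinger. Ensemble theory for stealthy hyperuniform disordered ground states. *Phys. Rev. X* **5** (2015), 021020.
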